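\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\title{Stratification and the Finite Population Correction in the Sharp Variance Bound for Cluster Randomized Controlled Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a cluster randomized trial surveys $n$ of the $N$ units in each cluster, the distribution of cluster means is not identified. The smallest estimable upper bound on the variance of the treatment effect estimator can then exceed the Fr\'echet--Hoeffding bound based on the true cluster means. We ask whether the two standard ways of reducing second-stage variance, a high sampling fraction and stratification, also reduce this identification gap. For bounded outcomes we determine its worst-case order. First, under simple random sampling with $f=n/N$, the order is $\sqrt{1-f}/n$ for binary outcomes, $(1-f)^{1/(2L)}/n$ for outcomes with $L+1$ equally spaced levels, and $1/\{n\log(e/(1-f))\}$ for continuous outcomes. In the last case, omitting one unit per cluster costs as much as omitting half, up to a logarithm. Second, stratified sampling with a fixed number $m$ of units per stratum raises the order to $n^{-m/(m+1)}$. Stratification can therefore lower the exact variance and raise the sharp bound at the same time.
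\end{abstract}

\section{Introduction}

Field experiments often assign treatment to villages or schools and then survey a sample of their members. The researcher must decide what fraction of each cluster to survey and whether to stratify. Survey sampling offers two familiar guides. The sampling variance carries the finite population correction $1-f$, so a near census is almost as good as a census. Proportional stratification removes the between-stratum part of that variance.

We study these choices from a finite-population, design-based perspective. \citet{fang2025} derive the exact variance of the Horvitz--Thompson (HT) estimator of the average treatment effect (ATE) under two-stage sampling, and the second stage enters it in the familiar way. The exact variance cannot be reported, however, because it contains the covariance between treated and control cluster means. What is reported is an estimated upper bound. With a census of each sampled cluster, the best bound couples the two distributions of cluster means comonotonically \citep{aronow2014}. With a sample, those distributions are themselves only partially identified, and the best bound is larger. We call the increase the \emph{identification gap}. It is a cost of the second-stage design that the exact variance does not show.

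In particular, we find that neither guide carries over to the gap. Suppose outcomes take $L+1$ equally spaced values in $[0,1]$, with $L=\infty$ standing for continuous outcomes. Under simple random sampling of $n$ units out of $N$, the worst-case gap is, up to absolute constants,
\[
\frac1n\max_{1\le\ell\le L}\frac{(1-n/N)^{1/(2\ell)}}{\ell}.
\]
The finite population correction thus depends on the measurement scale, and for continuous outcomes it is only logarithmic. With $H$ strata and $m$ sampled units in each, the worst-case gap has order $H^{1/(m+1)}/n$, provided that $f\le1/2$ or $H$ is large. With two units per stratum this is $n^{-2/3}$, against at most $n^{-1}$ without stratification.

Our paper belongs to the literature on sharp variance bounds. The bound of \citet{aronow2014} has been extended to stratified assignment \citep{yu2024} and to regression adjustment \citep{mikhaeil2024}, and \citet{harshaw2021} optimize over quadratic bounds in general designs. In these papers the outcome of each randomized unit is observed. \citet{fang2025} allow subsampling and apply the comonotone bound to estimated cluster totals. We show that, in the worst case, their bound exceeds the one based on true cluster means by order $\sqrt{(1-f)/n}$. \citet{hoshino2026} points out that sharp quantile bounds require the laws of the site means, and uses moment-based outer bounds when sites are subsampled. Neither paper determines how the unavoidable loss depends on the second-stage design.

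Our analysis also draws on moment matching. From $n$ tosses of each of many coins, the distribution of their biases is identified to order $1/n$ in Wasserstein distance \citep{tian2017,vinayak2019}. The duality between moment matching and polynomial approximation of the absolute value \citep{bernstein1914} is standard in functional estimation \citep{cai2011}. The order $1/n$ for simple random sampling with $f\le1/2$ is essentially contained in that work. Laws with identical low-dimensional marginals are studied as \emph{bounded indistinguishability} \citep{bogdanov2016}. Recent work treats total variation for symmetric laws on bits \citep{williamson2026} and expectations of sums of nonintegrable variables \citep{whitmeyer2026}. To our knowledge, the dependence on $f$, $L$ and $H$ found here is new.

Throughout, clusters have equal size, outcomes are bounded, and there is no interference across clusters. The results concern identification: the number of clusters tends to infinity with the second-stage design fixed. We do not study how many clusters are needed to approach the bound, and we do not optimize constants.

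Section~\ref{sec:setup} describes the designs. Section~\ref{sec:bound} defines the sharp bound and the gap. Sections~\ref{sec:fpc} and~\ref{sec:strat} treat the sampling fraction and stratification, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Set up}\label{sec:setup}

The population has $C$ clusters of $N$ units each. Cluster $c$ has fixed potential outcome vectors $Y_c(1),Y_c(0)\in\Y_L^N$, where
\[
\Y_L=\{0,1/L,\dots,1\}\quad(L=1,2,\dots),\qquad \Y_\infty=[0,1].
\]
Binary outcomes have $L=1$, and a five-point scale has $L=4$. For $y\in\mathbb R^N$, write $T=\sum_iy_i$ and $\bar y=T/N$, and let $\bar y_A$ be the mean over a set $A$ of units.

In the first stage, $S_1+S_0$ clusters are drawn by simple random sampling, and $S_1$ of them are assigned to treatment completely at random. In the second stage, a set $A_c$ of $n$ units is drawn in each sampled cluster. These sets are independent copies of a random set $A$, and they are independent of the first stage. We observe $A_c$ and the realized outcomes of its units. Let $f=n/N$, and let $\A$ be the collection of sets that have positive probability.

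\begin{assumption}\label{ass:design}
Every unit belongs to $A$ with probability $f$, and every pair of units belongs to $A$ with positive probability.
\end{assumption}

Two designs satisfying Assumption~\ref{ass:design} are of interest. Under \emph{simple random sampling} (SRS), $A$ is uniform over all sets of size $n\ge2$. Under \emph{stratified sampling}, the $N=HM$ units form $H$ strata of size $M$, and a simple random sample of size $m\ge2$ is drawn independently in each, so that $n=Hm$. SRS is the case $H=1$.

Let $\Gamma_C$ be the empirical law of $(Y_c(1),Y_c(0))$ across the $C$ clusters.

\begin{assumption}\label{ass:limit}
As $C\to\infty$, $S_d/C\to p_d>0$ for $d=0,1$, and $\Gamma_C$ converges weakly to a law $\Gamma$ on $\Y_L^N\times\Y_L^N$.
\end{assumption}

Both assumptions are maintained below. The marginals of $\Gamma$ are denoted $\mu_1$ and $\mu_0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, which depend on none of the parameters.

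\section{The Exact Variance and its Sharp Bound}\label{sec:bound}

\subsection{The sharp bound}

The HT estimator $\widehat\tau$ is the difference between arms in the average of the cluster sample means. Let $F_d$ and $\sigma_d^2$ be the law and variance of $\bar y$ under $\mu_d$. Let $v_d=\E_{\mu_d}(\bar y_A-\bar y)^2$ be the second-stage variance, and let $\sigma_{10}$ be the covariance of the two cluster means under $\Gamma$. Proposition~1 of \citet{fang2025} gives
\begin{equation}\label{eq:V}
C\,\Var(\widehat\tau)\to V=U+2\sigma_{10},\qquad
U=\sum_{d=0,1}\Big(\frac{\sigma_d^2+v_d}{p_d}-\sigma_d^2\Big).
\end{equation}
They state the result for SRS. It holds under Assumption~\ref{ass:design} because, given the first stage, the errors of the cluster sample means are independent with mean zero.

The largest covariance compatible with laws $F$ and $G$ is
\[
\sigma^+(F,G)=\int_0^1F^{-1}(u)G^{-1}(u)\,du-\int x\,dF\int x\,dG .
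\]
A researcher who knew $F_1$ and $F_0$ could use the \emph{oracle bound}
\[
V^\circ(\mu_1,\mu_0)=U+2\sigma^+(F_1,F_0).
\]
The data reveal less. Write $\mu\sim\mu'$ if the two laws have the same marginal on every set in $\A$. By Assumption~\ref{ass:design}, equivalent laws have the same moments up to order two, and hence give the same $U$. The \emph{sharp bound} is
\[
V^\sharp=\max\{V^\circ(\mu_1',\mu_0'):\ \mu_1'\sim\mu_1,\ \mu_0'\sim\mu_0\}.
\]
The maximum exists because $V^\circ$ is weakly continuous and the constraint set is compact.

Call an estimator $\widehat V$ \emph{conservative} if $\widehat V\ge V-o_p(1)$ along every sequence of populations satisfying Assumption~\ref{ass:limit}. The next result shows that $V^\sharp$ is the best guarantee available to such an estimator.

\begin{proposition}\label{prop:sharp}
(i) There is a conservative estimator with $\widehat V\le V^\sharp+o_p(1)$ along every sequence of populations. (ii) For every conservative estimator and every $\Gamma$, there is a sequence of populations with limit $\Gamma$ along which $\widehat V\ge V^\sharp-o_p(1)$.
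\end{proposition}

\subsection{The identification gap}

The identification gap is $V^\sharp-V^\circ$, and its worst-case value is
\[
\Delta=\sup_\Gamma\,(V^\sharp-V^\circ).
\]
This depends only on $L$ and $\A$. Both bounds already include the second-stage variances $v_d$, so the gap is an additional cost.

\begin{remark}
Take $N=3$, $n=2$ and $p_1=p_0=1/2$. Let treated outcomes be uniform on $\{000,011,101,110\}$. Let control outcomes be $111$ with probability $1/4$ and $000$ otherwise. Under a census the sharp bound would be $17/48$. The second-stage variance $v_1=1/24$ raises it to $V^\circ=21/48$. But the treated law is equivalent to the uniform law on $\{111,100,010,001\}$, which attains the largest possible covariance, $1/8$. Hence $V^\sharp=29/48$. Here lost identification costs twice as much as sampling variance.
\end{remark}

The gap is governed by how well the observable marginals determine the law of the cluster total. Define
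\[
K=\sup_{\mu\sim\mu'}\ \sup_{t\in\mathbb R}\ \big|\,\E_\mu|T-t|-\E_{\mu'}|T-t|\,\big|,
\]
where $\mu$ and $\mu'$ are laws on $\Y_L^N$. For comparison, let $\widetilde F_d$ be the law of $\bar y_A$ under $\mu_d$. The population version of the bound of \citet{fang2025} is $V^{\mathrm{FR}}=U+2\sigma^+(\widetilde F_1,\widetilde F_0)$.

\begin{proposition}\label{prop:reduce}
(i) $K/N\le\Delta\le2K/N$. (ii) $V\le V^\circ\le V^\sharp\le V^{\mathrm{FR}}$. (iii) Under SRS and under stratified sampling, $\sup_\Gamma(V^{\mathrm{FR}}-V^\circ)\asymp\sqrt{(1-f)/n}$.
\end{proposition}

Thus $V^{\mathrm{FR}}$ is valid, and the order of its worst-case excess depends on neither the outcome scale nor the strata. The unavoidable excess $\Delta$ depends on both.

\section{The Finite Population Correction}\label{sec:fpc}

For $x\ge0$ define
\[
\Phi_L(x)=\max_{\ell\in\mathbb N,\ 1\le\ell\le L}\ \frac{x^{1/(2\ell)}}{\ell}.
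\]

\begin{theorem}\label{thm:srs}
Under SRS, for all $2\le n\le N$ and $1\le L\le\infty$,
\[
\Delta\asymp\frac{\Phi_L(1-f)}{n}.
\]
\end{theorem}

For $0<x<1$, the maximand increases up to $\ell=\frac12\log(1/x)$ and decreases afterwards. Hence $\Phi_L(x)=x^{1/(2L)}/L$ if $2L\le\log(1/x)$, and $\Phi_L(x)\asymp1/\log(e/x)$ otherwise. Table~\ref{tab:rates} lists the resulting orders.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
 & Any $n<N$ & $n=N-1$\\
\midrule
Second-stage variance $v_d$ & $(1-f)/n$ & $N^{-2}$\\
Gap, binary outcomes & $(1-f)^{1/2}/n$ & $N^{-3/2}$\\
Gap, $L+1$ levels ($L$ fixed) & $(1-f)^{1/(2L)}/n$ & $N^{-1-1/(2L)}$\\
Gap, continuous outcomes & $1/\{n\log(e/(1-f))\}$ & $(N\log N)^{-1}$\\
$V^{\mathrm{FR}}-V^\circ$ & $\{(1-f)/n\}^{1/2}$ & $N^{-1}$\\
\bottomrule
\end{tabular}
\caption{Worst-Case Orders under Simple Random Sampling}
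\label{tab:rates}
\end{table}

When $f\le1/2$, the gap and the second-stage variance have the same order, and the worst-case excess of $V^{\mathrm{FR}}$ is larger by a factor of order $\sqrt n$. Near a census the gap dominates the second-stage variance. For continuous outcomes, moving from $n=N/2$ to $n=N-1$ reduces the second-stage variance by a factor of order $N$, but the gap only by a factor of order $\log N$. At $n=N-1$, no conservative estimator improves on the worst-case excess of $V^{\mathrm{FR}}$ by more than a logarithmic factor.

The upper bound is proved by deconvolution within each cluster. We show that the Fourier coefficient of the total at frequency $s$ can be recovered wherever the cluster's own empirical characteristic function is large relative to $\sqrt{1-f}$. With $L+1$ levels this function is a trigonometric polynomial, whose zeros have order at most $L$. With continuous outcomes, the set where it is small is controlled by a logarithmic integral. The lower bound comes from an explicit pair of equivalent laws.

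\begin{remark}
The case $n=N-1$, $L=\infty$ can be stated without reference to experiments. If two random vectors in $[0,1]^N$ have the same $(N-1)$-dimensional marginals, their sums satisfy $\sup_t\big|\E|T-t|-\E|T'-t|\big|\lesssim1/\log N$, and this order is attained.
\end{remark}

\section{Stratified Sampling within Clusters}\label{sec:strat}

Enlarging $\A$ shrinks the equivalence classes. Among designs of size $n$, SRS therefore has the smallest gap for every population. The next theorem gives the loss from stratifying.

\begin{theorem}\label{thm:strat}
Under stratified sampling with $2\le m<M$, for all $H\ge1$ and $1\le L\le\infty$,
\[
\Delta\le\frac{7H^{1/(m+1)}}{n}.
\]
If $f\le1/2$ or $H\ge64^{m+1}$, then $\Delta\asymp H^{1/(m+1)}/n$.
\end{theorem}

A stratified sample never contains $m+1$ units of one stratum. The moment of order $m+1$ of each stratum mean is therefore unidentified, and this uncertainty accumulates over the $H$ strata. For fixed $m$ and large $H$, the gap has order $n^{-m/(m+1)}$, whatever the sampling fraction and the outcome scale. Two units per stratum suffice to estimate $U$. By contrast, when $f\le1/2$, the gap stays of order $1/n$ if and only if $\log H=O(m)$.

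Since $v_d\lesssim1/n$, the loss in identification can exceed anything that stratification gains in variance. Both effects can occur in a single population.

\begin{corollary}\label{cor:reverse}
Fix $m\ge2$, $\eta\in(0,1)$, $p_1$ and $p_0$. There are constants $H_0$ and $c_0$ such that, for all $H\ge H_0$ and $M>m$, some $\Gamma$ with binary outcomes has the following properties.
\begin{itemize}
\item[(i)] Under stratified sampling, $v_1$ is at most $\eta$ times its positive value under SRS of the same size $n$, and $v_0=0$ under both designs. In particular, stratification strictly lowers $V$.
\item[(ii)] $V^\sharp$ is strictly larger under stratified sampling of $n$ units than under SRS of $n'$ units, for every $n'$ with $c_0n^{m/(m+1)}\le n'\le N$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rmk:mix}
The gap depends on the design only through $\A$. Suppose each cluster independently uses SRS with a small probability $\alpha>0$, and stratified sampling otherwise. The gap is then that of SRS, while $v_d$ is the corresponding weighted average of its two values. This design keeps most of the gain from stratification without the loss in identification. The statement is asymptotic, and it relies on the number $\alpha S_d$ of unstratified clusters becoming large.
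\end{remark}

\section{Conclusion}\label{sec:conclusion}

The second-stage design affects inference in a cluster randomized trial through the variance of the estimator and through what the data identify about that variance. We have determined the worst-case order of the second effect for simple random and stratified sampling. Its finite population correction weakens as the outcome scale becomes finer, and fine stratification increases it by a power of the number of strata. A comparison of designs by their exact variances can therefore reverse when they are compared by the best bounds that can be estimated. Unequal cluster sizes, exact constants, and the choice of $\alpha$ in Remark~\ref{rmk:mix} for a given number of clusters are left open.

\newpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proofs}

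The lemmas cited here are proved in Appendix~\ref{app:lemmas}. We bound $K$ in two ways. For upper bounds, given $\mu\sim\mu'$, put
\[
D(s)=\big|\E_\mu e^{\ii sT}-\E_{\mu'}e^{\ii sT}\big|.
\]
Since $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos sx)s^{-2}ds$,
\begin{equation}\label{eq:fourier}
\big|\E_\mu|T-t|-\E_{\mu'}|T-t|\big|\le\frac1\pi\int_{\mathbb R}\frac{D(s)}{s^2}\,ds .
\end{equation}
For lower bounds, call a signed measure $\nu$ \emph{invisible} if its marginal on every set in $\A$ is zero, and let $\|\nu\|$ be its total variation norm. The normalized positive and negative parts of a nonzero invisible $\nu$ are equivalent laws. Hence
\begin{equation}\label{eq:dual}
K\ge\frac{2}{\|\nu\|}\Big|\int|T-t|\,d\nu\Big|.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) List as $g_1,g_2,\dots$ the monomials in $y$ whose variables lie in some set of $\A$, and choose such a set $A^{(j)}$ for $g_j$. Let $\widehat g_{dj}$ be the average of $\one\{A_c=A^{(j)}\}g_j(Y_c(d))/\Pr(A=A^{(j)})$ over the $S_d$ clusters in arm $d$. Put
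\[
\rho_d(\mu)=\sum_j2^{-j}\Big|\widehat g_{dj}-\int g_j\,d\mu\Big|,\qquad
\widehat V=\sup\{V^\circ(\mu_1',\mu_0'):\rho_d(\mu_d')\le C^{-1/3},\ d=0,1\},
\]
with $\widehat V=0$ if the set is empty. Using $S_d/C$ in place of $p_d$ changes $\widehat V$ by $o(1)$.

Let $\mu_{d,C}$ be the marginals of $\Gamma_C$. The estimator $\widehat g_{dj}$ is unbiased for $\int g_j\,d\mu_{d,C}$, with variance $O(1/C)$ uniformly in $j$. Thus $\E\rho_d(\mu_{d,C})=O(C^{-1/2})$, and $(\mu_{1,C},\mu_{0,C})$ is feasible with probability tending to one. On that event $\widehat V\ge V^\circ(\mu_{1,C},\mu_{0,C})$, which tends to $V^\circ\ge V$. On the same event, every feasible pair satisfies $\sum_j2^{-j}|\int g_j\,d(\mu_d'-\mu_{d,C})|\le2C^{-1/3}$. Moments determine laws on a compact set, so any weak limit point of such pairs is equivalent to $(\mu_1,\mu_0)$. Compactness and continuity give $\widehat V\le V^\sharp+o_p(1)$.

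(ii) Couple the maximizers $\mu_1',\mu_0'$ so that their cluster means are comonotone. This gives a law $\Gamma'$ with $V(\Gamma')=V^\sharp(\Gamma)$. Let $\xi_C=\min\{1,(V^\sharp(\Gamma)-\widehat V)_+\}$. Draw the clusters independently from $\Gamma'$. Their empirical law converges to $\Gamma'$ almost surely, so conservativeness and dominated convergence give $\E\xi_C\to0$.

The observed data have the same law if the clusters are instead drawn independently from $\Gamma$, so $\E\xi_C\to0$ in that case too. Then the conditional expectation of $\xi_C$ given the population, and the Prokhorov distance from $\Gamma_C$ to $\Gamma$, both tend to zero in probability. We may therefore select one population for each $C$ so that both tend to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
(i) By Lemma~\ref{lem:cov}, replacing one of $\mu_1,\mu_0$ by an equivalent law changes $2\sigma^+$ by at most $K/N$. Hence $\Delta\le2K/N$. Conversely, take $\mu\sim\mu'$ and $t$, and let $\mu_1=\mu$. Let each control cluster consist entirely of ones or entirely of zeros, with the Bernoulli law supplied by Lemma~\ref{lem:cov}. Then
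\begin{equation}\label{eq:embed}
V^\sharp-V^\circ\ge N^{-1}\big(\E_{\mu'}|T-t|-\E_\mu|T-t|\big).
\end{equation}
Taking the supremum gives $\Delta\ge K/N$.

(ii) Only the last inequality needs proof. Jensen's inequality gives $\E|\bar y_A-t|\ge\E|\bar y-t|$ for all $t$, so two applications of Lemma~\ref{lem:cov} give $V^\circ\le V^{\mathrm{FR}}$. The right side is unchanged when $\mu_d$ is replaced by an equivalent law.

(iii) Let $s_h^2\le1/2$ be the variance of $y$ in stratum $h$, with divisor $M-1$. Then
\begin{equation}\label{eq:v}
\Var(\bar y_A\mid y)=\frac{1-f}{n}\cdot\frac1H\sum_{h=1}^Hs_h^2 .
\end{equation}
Lemma~\ref{lem:cov} gives $V^{\mathrm{FR}}-V^\circ\le\sqrt{v_1}+\sqrt{v_0}\lesssim\sqrt{(1-f)/n}$.

For the converse assume $f<1$. Let $\mu_1$ be the point mass at a binary vector with $\lfloor M/2\rfloor$ ones in each stratum. With a control arm as in (i), Lemma~\ref{lem:cov} gives $V^{\mathrm{FR}}-V^\circ\ge\E|X|/n$, where $X=n(\bar y_A-\bar y)$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables \citep{vatutin1982}. Hence $\E X^4\le3s^4+s^2$, where $s^2=\E X^2\ge\frac29n(1-f)\ge\frac19$. By H\"older's inequality, $\E|X|\ge s^3/(\E X^4)^{1/2}\gtrsim s$.
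\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:srs}]
Both sides vanish if $n=N$. Let $\epsilon=1-f\ge1/N$. By Proposition~\ref{prop:reduce}, it suffices to show that $K\asymp(N/n)\Phi_L(\epsilon)$.

\emph{Case $f\le1/2$.} Here $\Phi_L(\epsilon)\asymp1$. Lemma~\ref{lem:taylor} with $H=1$ gives $K\lesssim N/n$. For the lower bound, apply Lemma~\ref{lem:lower} with $2n$ units, sample size $n$ and $\ell=1$. Replace each unit by $\lfloor N/(2n)\rfloor$ identical copies, and give any remaining units the outcome zero. Any $n$ of the new coordinates are functions of at most $n$ old ones, so the resulting measure is invisible. The total is multiplied by $\lfloor N/(2n)\rfloor\ge N/(4n)$, and \eqref{eq:dual} gives $K\gtrsim N/n$.

\emph{Case $f>1/2$, lower bound.} For each integer $\ell\le L$, take the measure in Lemma~\ref{lem:lower}. Multiply all outcomes by $\lfloor L/\ell\rfloor/L\ge1/(2\ell)$, or by $1/\ell$ if $L=\infty$. The outcomes now lie in $\Y_L$, and \eqref{eq:dual} gives $K\gtrsim\epsilon^{1/(2\ell)}/\ell$. Maximize over $\ell$.

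\emph{Case $f>1/2$, upper bound.} Split the integral in \eqref{eq:fourier} at $|s|=1/e$. Lemma~\ref{lem:taylor} with $H=1$ gives $D(s)\le4|es|^{n+1}$. The low frequencies therefore contribute at most $8e/n\lesssim\epsilon\le\Phi_L(\epsilon)$.

For the high frequencies, let $\phi_y(s)=N^{-1}\sum_ie^{\ii sy_i}$. By Lemma~\ref{lem:deconv} and Tonelli's theorem, it suffices to bound, uniformly in $y\in\Y_L^N$,
\[
\int_{|s|\ge1/e}e^{-\beta|\phi_y(s)|^2/\epsilon}\,\frac{ds}{s^2}
=\int_0^\infty e^{-u}\int_{|s|\ge1/e}\one\{|\phi_y(s)|^2\le\epsilon u/\beta\}\,\frac{ds}{s^2}\,du .
\]
By Lemma~\ref{lem:sublevel}, the inner integral is $\lesssim\Phi_L(\epsilon u/\beta)\le\max\{1,\sqrt{u/\beta}\}\,\Phi_L(\epsilon)$. Since $\beta$ is an absolute constant, integrating over $u$ gives $K\lesssim\Phi_L(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strat}]
The upper bound follows from Lemma~\ref{lem:taylor} and Proposition~\ref{prop:reduce}, since $8e/\pi<7$.

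Put $r=m+1$. Laws that are equivalent under SRS of size $n$ are also equivalent under stratified sampling. If $f\le1/2$ and $H<64^r$, Theorem~\ref{thm:srs} therefore gives $\Delta\gtrsim1/n\gtrsim H^{1/r}/n$.

It remains to treat $H\ge64^r$. It suffices to show that $K\gtrsim H^{1/r}$ for binary outcomes and $M=r$. Indeed, for larger $M$, copy each unit $\lfloor M/r\rfloor$ times within its stratum and fill with zeros. This preserves invisibility and gives $K/N\gtrsim(M/r)H^{1/r}/(MH)\asymp H^{1/r}/n$.

\emph{Step 1: elementary invisible measures.} Describe a binary array by its total $x$ and by $\kappa=(\kappa_2,\dots,\kappa_r)$, where $\kappa_j$ is the number of strata with $j$ ones. Given the number of strata, these determine $\kappa_1$ and $\kappa_0$. Let $P^H_{x,\kappa}$ be the uniform law on arrays of $H$ strata with this description. Let $e_2,\dots,e_r$ be the coordinate vectors for $\kappa$, and put $e_0=e_1=0$. If $(x,\kappa)$ is feasible for $H-1$ strata, define
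\[
\nu_{x,\kappa}=\sum_{j=0}^r(-1)^j\binom rjP^H_{x+j,\kappa+e_j}.
\]
To draw from $P^H_{x+j,\kappa+e_j}$, choose a stratum uniformly, place $j$ ones in it uniformly, and fill the other strata independently from $P^{H-1}_{x,\kappa}$. Thus $\nu_{x,\kappa}$ is an average of product measures in which one stratum carries $\sum_{y\in\{0,1\}^r}(-1)^{\sum_i y_i}\delta_y$. This factor has zero marginal on any $m$ coordinates, so $\nu_{x,\kappa}$ is invisible.

\emph{Step 2: the weights.} Apply Lemma~\ref{lem:lower} with $2m$ units, sample size $m$ and $\ell=1$, and let $\omega$ be the induced signed measure of the total. It is supported on $\{0,\dots,2m\}$ and annihilates polynomials of degree at most $m$. After scaling, $\|\omega\|=1$ and $|\int|x-t|\,d\omega|\gtrsim1$ for some $t$.

Identify sequences with their generating polynomials. Then $\omega(z)=(1-z)^r\gamma(z)$ with $\deg\gamma\le m-1$. Expanding $(1-z)^{-r}$ gives $\|\gamma\|_1\le\sum_{i<m}\binom{m+i}{m}\le4^m$. Set
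\[
J=\Big\lfloor\frac H{2r^2}\Big\rfloor,\qquad w=\Big\lfloor\frac{J^{1/r}}8\Big\rfloor,\qquad
g(z)=\gamma(z^w)(1+z+\dots+z^{w-1})^r .
\]
We have $J\ge H/(4r^2)\ge H/4^r$. So $J^{1/r}\ge H^{1/r}/4\ge16$, and $w\ge H^{1/r}/64$. Also,
\[
(1-z)^rg(z)=\omega(z^w),\qquad \deg g<2mw,\qquad \|g\|_1\le4^mw^r .
\]

\emph{Step 3: superposition.} Let $u$ be the uniform probability mass function on $\{0,\dots,J-1\}^{r-1}$, let $x_0=r^2J$, and put
\[
\nu=\sum_{x,\kappa}g_{x-x_0}\,u(\kappa)\,\nu_{x,\kappa}.
\]
Every pair with nonzero weight is feasible for $H-1$ strata. Indeed, $\kappa_1=x-\sum_{j\ge2}j\kappa_j\ge0$, and the number of strata containing a one is at most $x<r^2J+2mw\le2r^2J\le H$. Hence $\nu$ is invisible.

The coefficient of $P^H_{x,\kappa}$ in $\nu$ is $\sum_j(-1)^j\binom rjg_{x-x_0-j}\,u(\kappa-e_j)$. Summing over $\kappa$ shows that the total has generating polynomial $z^{x_0}\omega(z^w)$ under $\nu$. Therefore
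\[
\Big|\int|T-x_0-wt|\,d\nu\Big|\gtrsim w .
\]
Next replace $u(\kappa-e_j)$ by $u(\kappa)$ in the coefficient, and use $\|u(\cdot-e_j)-u\|_1\le2/J$. This gives
\[
\|\nu\|\le\|\omega\|+\frac{2^{r+1}\|g\|_1}{J}\le1+\frac{(8w)^r}{2J}\le\frac32 .
\]
By \eqref{eq:dual}, $K\gtrsim w\gtrsim H^{1/r}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reverse}]
Let $H'=\lfloor\eta H/4\rfloor$, and take $H_0$ so large that $H'\ge64^{m+1}$. Place the pair of equivalent binary laws from the preceding proof on $H'$ strata. Fill $\lfloor(H-H')/2\rfloor$ of the other strata with ones, and the rest with zeros. Choose $\mu_1$ and $\mu_0$ as in \eqref{eq:embed}. Then $v_0=0$, and under stratified sampling
\[
V^\sharp_{\mathrm{str}}-V^\circ_{\mathrm{str}}\gtrsim(H')^{1/(m+1)}/n\ge c_1n^{-m/(m+1)},
\]
where $c_1>0$ depends only on $m$ and $\eta$.

Every treated cluster has $\bar y\in[1/4,3/4]$. By \eqref{eq:v}, $v_1\ge\frac3{16}(1-f)/n$ under SRS, while $v_1\le\frac\eta8(1-f)/n$ under stratified sampling. This proves (i). Under SRS of size $n'$, \eqref{eq:V}, \eqref{eq:v} and the bound $\Delta\le7/n'$ give
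\[
V^\sharp_{\mathrm{srs}}\le V^\circ_{\mathrm{str}}+\frac{1}{2p_1n'}+\frac7{n'} .
\]
Part (ii) follows for large $c_0$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

The first lemma is a standard fact about comonotone couplings.

\begin{lemma}\label{lem:cov}
Let $F,F'$ be laws on $[0,1]$ with the same mean, and let $\zeta(t)=\int|x-t|\,d(F'-F)$. For every law $G$ on $[0,1]$,
\[
\inf_t\zeta(t)\le2\{\sigma^+(F',G)-\sigma^+(F,G)\}\le\sup_t\zeta(t).
\]
For each $t$, some Bernoulli law $G$ makes the middle term at least $\zeta(t)$.
\end{lemma}

\begin{proof}
Let $Q_F(\alpha)=\int_{1-\alpha}^1F^{-1}(u)\,du$. Then $Q_F(\alpha)=\min_t\{\alpha t+\int(x-t)_+dF\}$, and $t$ is a minimizer if $\alpha=1-F(t)$. Equality of means gives $\int(x-t)_+d(F'-F)=\zeta(t)/2$. Hence $2(Q_{F'}-Q_F)$ lies between $\inf\zeta$ and $\sup\zeta$, and it is at least $\zeta(t)$ at $\alpha=1-F'(t)$. Both claims now follow from $\int_0^1F^{-1}G^{-1}du=\int_0^1Q_F(1-G(v))\,dv$.
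\end{proof}

\begin{lemma}\label{lem:taylor}
Under stratified sampling, let $s_0=2(m+1)H^{-1/(m+1)}/(eM)$. If $\mu\sim\mu'$, then $D(s)\le4\min\{1,|s/s_0|^{m+1}\}$. Consequently $K/N\le(4e/\pi)H^{1/(m+1)}/n$.
\end{lemma}

\begin{proof}
Let $\theta_h\in[-M/2,M/2]$ be the total of stratum $h$ minus $M/2$. Let $P$ be the Taylor polynomial of degree $m$ of $\theta\mapsto e^{\ii s\theta}$. Its error on this interval is at most
\[
\frac{(M|s|/2)^{m+1}}{(m+1)!}\le\frac{x}{H},\qquad x=|s/s_0|^{m+1}.
\]
For $x\le1$ it follows that $|\prod_he^{\ii s\theta_h}-\prod_hP(\theta_h)|\le(1+x/H)^H-1\le2x$. Every monomial of $\prod_hP(\theta_h)$ involves at most $m$ units in each stratum, so this product has the same mean under $\mu$ and $\mu'$. Thus $D(s)\le4x$ for $x\le1$, while $D(s)\le2$ always. By \eqref{eq:fourier}, $K\le8(m+1)/(\pi ms_0)$, which is the second claim.
\end{proof}

\begin{lemma}\label{lem:deconv}
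Under SRS, let $\epsilon=1-f>0$ and $\phi_y(s)=N^{-1}\sum_ie^{\ii sy_i}$. There is an absolute constant $\beta>0$ such that, for all $\mu\sim\mu'$ and $s\in\mathbb R$,
\[
D(s)\le5e\int\exp\{-\beta|\phi_y(s)|^2/\epsilon\}\,d(\mu+\mu')(y).
\]
\end{lemma}

\begin{proof}
Write $k=N-n$, $z_i=e^{\ii sy_i}$, $\phi=\phi_y(s)$ and $\lambda=1/720$. Fix a set $J$ of $\lceil N/2\rceil$ units, with complement $I$. Let $\phi_I$ and $\phi_J$ be the means of $z_i$ over these sets, and let $\delta=|\phi_J-\phi_I|$. Define
\[
a=\lambda\phi_I\,\one\{\lambda N|\phi_I|^2\ge16k\},
\]
which depends only on the units in $I$. Expand
\[
e^{\ii sT}=\prod_{i\in I}z_i\sum_{B\subseteq J}a^{|B|}\prod_{i\in J\setminus B}(z_i-a).
\]
A term with $|B|\ge k$ is a bounded function of at most $n$ coordinates, so it has the same mean under $\mu$ and $\mu'$. Therefore
\begin{equation}\label{eq:rem}
D(s)\le\int|R_J|\,d(\mu+\mu'),\qquad R_J=\sum_{B\subseteq J,\,|B|<k}a^{|B|}\prod_{i\in J\setminus B}(z_i-a).
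\end{equation}

If $a=0$, then $|R_J|=1$. Suppose $a\ne0$. The quantity $R_J$ is the sum of the first $k$ coefficients of the polynomial $\xi\mapsto\prod_{i\in J}(z_i-b)$, where $b=(1-\xi)a$. Apply Cauchy's estimate on $|\xi|=1/2$, together with $\log|z_i-b|\le-\re(b\overline{z_i})+|b|^2/2$. This gives
\[
|R_J|\le2^k\max_{|\xi|=1/2}\exp\big\{|J|\big(-\re(b\overline{\phi_J})+|b|^2/2\big)\big\}.
\]
On that circle $\re(1-\xi)\ge1/2$ and $|1-\xi|\le3/2$. Using $\frac32xy\le\frac18x^2+\frac92y^2$, we obtain
\[
-\re(b\overline{\phi_J})+\frac{|b|^2}2
\le-\frac\lambda2|\phi_I|^2+\frac{3\lambda}2|\phi_I|\delta+\frac{9\lambda^2}8|\phi_I|^2
\le-\frac\lambda4|\phi_I|^2+\frac{9\lambda}2\delta^2 .
\]
Moreover, $N/2\le|J|\le N$ and $2^k\le\exp(\lambda N|\phi_I|^2/16)$. Whether or not $a=0$, it follows that
\[
|R_J|\le\exp\Big\{1-\frac{\lambda N|\phi_I|^2}{16k}+\frac92\lambda N\delta^2\Big\}
\le\exp\Big\{1-\frac{\lambda|\phi|^2}{32\epsilon}+5\lambda N\delta^2\Big\}.
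\]
The second step uses $|\phi_I|^2\ge|\phi|^2/2-\delta^2$.

Now fix $y$ and choose $J$ uniformly at random. The mean of $j$ draws without replacement from numbers in $[-1,1]$ deviates from its expectation by more than $x$ with probability at most $2e^{-jx^2/2}$ \citep{hoeffding1963}. Apply this to real and imaginary parts, and note that $\delta\le3|\phi_J-\phi|$. We obtain $\Pr(N\delta^2>u)\le4e^{-u/72}$, and hence $\E_J\exp(5\lambda N\delta^2)\le5$. Averaging \eqref{eq:rem} over $J$ proves the lemma with $\beta=\lambda/32$.
\end{proof}

\begin{lemma}\label{lem:sublevel}
For $y\in\Y_L^N$ and $\delta>0$, let $E=\{s\in\mathbb R:|s|\ge1/e,\ |\phi_y(s)|\le\delta\}$. Then $\int_Es^{-2}ds\lesssim\Phi_L(\delta^2)$.
\end{lemma}

\begin{proof}
If $\delta>1/2$, the integral is at most $2e$ and $\Phi_L(\delta^2)\ge1/2$. Assume $\delta\le1/2$, and put $\Lambda=\log(1/\delta)$.

\emph{Case $L\ge\Lambda/2$.} The entire function $\phi_y$ is bounded by one in the upper half-plane, and $\phi_y(\ii)\ge1/e$. The Poisson--Jensen inequality gives
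\[
\frac1\pi\int_{\mathbb R}\frac{\log(1/|\phi_y(s)|)}{1+s^2}\,ds\le\log\frac1{\phi_y(\ii)}\le1 .
\]
Hence $\int_Es^{-2}ds\le(1+e^2)\pi/\Lambda$. Taking $\ell=\lceil\Lambda/2\rceil\le L$ shows that $\Phi_L(\delta^2)\ge e^{-2}/\ell\gtrsim1/\Lambda$.

\emph{Case $L<\Lambda/2$.} Put $\eta=\delta^{1/L}<e^{-2}$. We adapt the harmonic-function proof of Kolmogorov's weak-type inequality \citep[see][]{koosis1998}. Write $\phi_y(s)=P(e^{\ii s/L})$, where $\deg P\le L$, $P(1)=1$, and $|P|\le1$ on the unit circle. Reflecting zeros gives a polynomial $\widetilde P(z)=c\prod_{j=1}^L(1-\zeta_jz)$ with the same modulus on the circle, where $c>0$, $|\zeta_j|\le1$ and $\zeta_j\ne1$. Using principal branches, let
\[
h(z)=c^{1/L}\prod_{j=1}^L(1-\zeta_jz)^{1/L}.
\]
This function is analytic and nonzero in the open unit disc and near $z=1$. In the disc, $|h|\le1$ and $\re h\ge0$. Also $|h(1)|=1$, and $|h'(1)|=|\widetilde P'(1)|/L\le1$ by Bernstein's inequality for polynomials on the circle.

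Let $G=1/h-h$ and $F=G-G(1)$. We have $\re G=(|h|^{-2}-1)\re h\ge0$, and $G(1)$ is purely imaginary with modulus at most $2$. Thus $\re F\ge0$, $F(1)=0$ and $|F'(1)|\le2$. At points of the circle where $0<|P|\le\delta$, we have $|F|\ge1/\eta-3\ge\rho$, where $\rho=1/(2\eta)$.

The function $u=\re\{F/(F+\rho)\}$ is harmonic in the disc, takes values in $[0,1]$, and is at least $1/2$ where $|F|\ge\rho$. It extends continuously to all but finitely many points of the circle. For $0<x<1$, Poisson's formula gives
\[
\frac{1+x}{2\pi}\int_{-\pi}^\pi\frac{u(e^{\ii\theta})}{|e^{\ii\theta}-x|^2}\,d\theta=\frac{u(x)}{1-x}\le\frac{|F(x)|}{\rho(1-x)} .
\]
As $x\uparrow1$, the right side tends to a limit no larger than $4\eta$. By Fatou's lemma,
\[
\int_{-\pi}^\pi\frac{\one\{|P(e^{\ii\theta})|\le\delta\}}{4\sin^2(\theta/2)}\,d\theta\le8\pi\eta .
\]
Finally, substitute $s=L\theta$ and use $\sum_{j\in\mathbb Z}(\theta+2\pi j)^{-2}=1/\{4\sin^2(\theta/2)\}$. This gives $\int_Es^{-2}ds\le8\pi\eta/L\le8\pi\Phi_L(\delta^2)$.
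\end{proof}

The last proof multiplies a low-degree polynomial by the parity function, a standard device for constructing dual polynomials \citep[e.g.,][]{spalek2008}. The exponent $1/(2\ell)$ comes from a cutoff that counts complete blocks of variables in addition to the degree.

\begin{lemma}\label{lem:lower}
Let $1\le n<N$, $\epsilon=1-n/N$ and $\ell\ge1$. There are a number $t$ and a nonzero signed measure $\nu$ on $\{0,\dots,\ell\}^N$, with zero marginal on every set of $n$ coordinates, such that
\[
\Big|\int|T-t|\,d\nu\Big|\gtrsim\epsilon^{1/(2\ell)}\|\nu\| .
\]
\end{lemma}

\begin{proof}
It suffices to treat even $N$. For odd $N$, take the measure for $(N+1,n+1)$ and split it according to the value of the last coordinate. Each piece has zero marginals on any $n$ of the first $N$ coordinates. Norms and integrals add over the pieces, so some nonzero piece has at least the same ratio, with $t$ shifted. The value of $\epsilon$ changes by a factor of at most two.

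Let $k=N-n$ and $W=N\ell$. Let $b$ be uniform on $\{-1,1\}^W$, with its coordinates divided into $N$ blocks of size $\ell$. Let $y_i$ be the number of entries $+1$ in block $i$, and put $Z=\sum_jb_j=2T-W$. For $B\subseteq\{1,\dots,W\}$ write $\chi_B=\prod_{j\in B}b_j$, and for a function $g$ of $b$ write $\widehat g(B)=\E[g\chi_B]$.

\emph{Step 1: two expansions.} The coefficient of $\one\{Z=0\}$ at $B$ depends only on $|B|$; call it $c_{|B|}$. The identity $Z\one\{Z=0\}=0$ gives
\begin{equation}\label{eq:rec}
jc_{j-1}+(W-j)c_{j+1}=0 .
\end{equation}
Hence $c_j=0$ for odd $j$, and $c_{2j}=(-1)^jc_0\binom{W/2}j/\binom W{2j}$. In particular, $c_{W-j}=(-1)^{W/2}c_j$. Put $a_j=\binom Wjc_j^2$ and $u_j=4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}$. Then $c_0=u_{W/2}$ and $a_{2j}=c_0u_ju_{W/2-j}$, so
\begin{equation}\label{eq:level}
a_j\asymp\frac1{W\sqrt{j+1}}\qquad\text{for even }j\le W/2 .
\end{equation}
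Since $Z$ is even, $\frac12\sum_j(|Z|-|Z-2b_j|)=|Z|-W\one\{Z=0\}$. The coefficient of the left side at $B$ is $|B|\,\widehat{|Z|}(B)$. Therefore
\begin{equation}\label{eq:abs}
\widehat{|Z|}(B)=-\frac{Wc_{|B|}}{|B|-1}\qquad\text{for }|B|\ge2 .
\end{equation}

\emph{Step 2: the measure.} Let $\rho=\epsilon^{1/\ell}/8$ and $R=\rho W$. Let $F(B)$ be the number of blocks contained in $B$. Define
\[
w(B)=\Big(1-\frac{|B|}R-\frac{F(B)}k\Big)_+,\qquad
g=\sum_Bc_{|B|}w(B)\chi_B,\qquad \psi=g\prod_{j=1}^Wb_j .
\]
The function $\psi$ is a combination of characters $\chi_{B^c}$ with $F(B)<k$. Each such $B^c$ meets more than $n$ blocks, so $\psi$ is orthogonal to every function of $n$ blocks. Let $\nu(\cdot)=\E[\psi\,\one\{y\in\cdot\}]$. Its marginals on $n$ coordinates vanish, and $\|\nu\|\le\E|g|$. Taking $t=W/2$, it suffices to prove
\begin{equation}\label{eq:goal}
\big|\E[|Z|\psi]\big|\gtrsim\frac{\sqrt R}W,\qquad \E|g|\lesssim\frac1{\sqrt W},
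\end{equation}
because the ratio of these bounds is $\sqrt\rho\asymp\epsilon^{1/(2\ell)}$.

Below we use the following fact. A uniformly random $B$ of size $j$ contains a given set of size $i$ with probability at most $(j/W)^i$.

\emph{Step 3: the first bound in \eqref{eq:goal}.} If $w(B)>0$, then $|B|<W/8$, so \eqref{eq:abs} applies to $B^c$. All terms in Parseval's identity then have the same sign, and
\[
\big|\E[|Z|\psi]\big|=\sum_{B:\,w(B)>0}\frac{W}{W-|B|-1}\,c_{|B|}^2w(B)\ge\sum_Bc_{|B|}^2w(B).
\]
Over sets of size $j\le R/2$, the average of $F$ is at most $N\rho^\ell\le k/8$, so the average of $w$ is at least $3/8$. By \eqref{eq:level}, the sum is at least $\frac38\sum_{j\le R/2}a_j\gtrsim\sqrt R/W$.

\emph{Step 4: the second bound in \eqref{eq:goal}.} If $R\le2$, then $g=c_0\asymp W^{-1/2}$. Assume $R>2$. By \eqref{eq:level},
\[
\E g^2\le\sum_{j<R}a_j\lesssim\sqrt R/W .
\]
We next bound $\E(Zg)^2$. The coefficient $\widehat{Zg}(B)=\sum_i\widehat g(B\triangle\{i\})$ vanishes unless $j=|B|$ is odd and $j\le2R$. For such $B$, \eqref{eq:rec} gives
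\[
\widehat{Zg}(B)=c_{j-1}\sum_{i\in B}\{w(B\setminus\{i\})-w(B)\}+c_{j+1}\sum_{i\notin B}\{w(B\cup\{i\})-w(B)\}.
\]
Put $x=j/W\le1/4$, and let $X(B)$ be the number of blocks with exactly $\ell-1$ elements in $B$. Adding or removing an element changes $w$ by at most $1/R$, plus $1/k$ if $F$ changes. Also $|c_{j+1}|=|c_{j-1}|\,j/(W-j)$. Hence
\begin{equation}\label{eq:comm}
|\widehat{Zg}(B)|\le|c_{j-1}|\Big\{\frac{2j}R+\frac{\ell F(B)}k+\frac{2xX(B)}k\Big\}.
\end{equation}
Let $\lambda=Nx^\ell=k4^{-\ell}\{j/(2R)\}^\ell\le k4^{-\ell}j/(2R)$. For a uniformly random $B$ of size $j$, the fact above gives
\[
\E F^2\le\lambda+\lambda^2,\qquad \E(xX)^2\le x\ell\lambda+\ell^2\lambda^2 .
\]
Since $k\ge1$ and $\ell^24^{-\ell}\le1$, the mean square of the braces in \eqref{eq:comm} is $\lesssim j/R$. Moreover, $\binom Wjc_{j-1}^2\le(W/j)a_{j-1}\lesssim j^{-3/2}$. Therefore
\[
\E(Zg)^2\lesssim\sum_{1\le j\le2R}j^{-3/2}\,\frac jR\lesssim R^{-1/2},
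\qquad\text{and so}\qquad \E[(1+\rho Z^2)g^2]\lesssim\frac{\sqrt R}W .
\]
Finally, $\E(1+\rho Z^2)^{-1}\le c_0\sum_{z\in\mathbb Z}(1+\rho z^2)^{-1}\lesssim(W\rho)^{-1/2}=R^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
(\E|g|)^2\le\E(1+\rho Z^2)^{-1}\cdot\E[(1+\rho Z^2)g^2]\lesssim1/W .
\]
This completes the proof of \eqref{eq:goal}.
\end{proof}

\end{document}
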